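# A short proof of the performance bound for kernel classifiers with missing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** Demirdjian and Mojirsheibani (2019) obtained a distribution-free exponential bound for kernel classifiers whose bandwidths are selected by data splitting when covariates may be missing. A short proof of this bound is given under the same assumptions. The selected classifier is compared with a kernel rule whose bandwidth does not change with the sample size, so that the law of large numbers replaces the usual variance analysis. Apart from basic measure theory and probability, the proof uses only the bounded differences inequality. A brief additional argument shows that the constant in the exponent can be taken independent of the kernels and of the dimension.

**Keywords** Classification · Kernel · Missing covariate · Data splitting · Shatter coefficient

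## 1 Introduction

In two-class classification, a label $Y\in\{0,1\}$ has to be predicted from a random vector $\mathbf Z$. The smallest probability of error is attained by the Bayes classifier, which predicts 1 when $E(Y|\mathbf Z)>1/2$. Since the underlying distribution is unknown, one builds a rule from $n$ independent observations and asks whether its error approaches this minimum. For kernel rules with a suitably shrinking bandwidth, the answer is affirmative for every distribution (Devroye and Wagner 1980; Spiegelman and Sacks 1980), and exponential bounds are available (Devroye and Krzyżak 1989).

Suppose now that part of $\mathbf Z$ may be missing, both in the sample and in the observation to be classified. Mojirsheibani and Montazeri (2007) identified the optimal classifier $\phi_B$ for an arbitrary missingness mechanism. Demirdjian and Mojirsheibani (2019) studied the rule $\hat\phi_n$ obtained by building a family $\Phi_m$ of kernel classifiers from $m$ observations and selecting one of them with the other $\ell=n-m$. Their main result (Theorem 2 there) states that, for regular kernels, any distribution, any $\epsilon>0$, and all large $n$,

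$$P\{L(\hat\phi_n)-L(\phi_B)>\epsilon\}\le 4e^8E\big[S(\Phi_m,\ell^2)\big]e^{-\ell\epsilon^2/8}+2e^{-c_1m\epsilon^2}.\tag{1}$$

Here $L$ is the error probability, $S$ is the shatter coefficient, $m\to\infty$ with $n$, and their proof gives a constant $c_1>0$ that depends only on the kernels.

That proof follows the approach of Devroye et al. (1996, Chap. 25), and we know of no simpler one in the literature. It rests on three results:

- a plug-in inequality, derived by computing with the missingness probabilities;
- the exponential $L_1$ consistency theorem for kernel regression with shrinking bandwidths (Devroye and Krzyżak 1989; Devroye et al. 1996, Chap. 10);
- the uniform deviation inequality of Devroye (1982).

The proof given here invokes none of the three. Its main point is that the rule with which $\hat\phi_n$ is compared need not be consistent. It only has to come within a fraction of $\epsilon$ of the optimal error, and one fixed bandwidth achieves this. We also treat the observed part of $\mathbf Z$ as a single covariate, which removes the missingness mechanism from the argument. Two classical devices remain, a covering inequality and symmetrization, and both are proved in full.

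Section 2.1 describes the classifiers. Section 2.2 states the results and relates the argument to earlier work. All proofs are in the Appendix.

## 2 Main results

### 2.1 Kernel classifiers with missing covariates

Write $\mathbf Z=(\mathbf X',\mathbf V')'\in\mathbb R^{d+p}$, where $d,p\ge1$. The vector $\mathbf X\in\mathbb R^d$ is always observed, while $\mathbf V$ is observed if $\delta=1$ and missing if $\delta=0$. The distribution of $(\mathbf Z,\delta,Y)$ is arbitrary. The covariate actually seen is

$$W=\begin{cases}\mathbf Z&\text{if }\delta=1\\ \mathbf X&\text{if }\delta=0,\end{cases}$$

a random point of the disjoint union $\mathcal W=\mathbb R^d\sqcup\mathbb R^{d+p}$. A classifier is a Borel map $\phi:\mathcal W\to\{0,1\}$, and its error is $L(\phi)=P\{\phi(W)\ne Y\}$. When $\phi$ is built from data, this probability is conditional on the data. The optimal classifier is

$$\phi_B(W)=I\left\{\delta\,\frac{E(\delta Y|\mathbf Z)}{E(\delta|\mathbf Z)}+(1-\delta)\,\frac{E[(1-\delta)Y|\mathbf X]}{E[1-\delta|\mathbf X]}>\frac12\right\},\tag{2}$$

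where $0/0=0$. The proofs of the theorems use only the fact that $\phi_B$ is a classifier.

Let $K_0$ and $K_1$ be nonnegative Borel kernels on $\mathbb R^d$ and $\mathbb R^{d+p}$, and regard them as one function $K$ on $\mathcal W$. Throughout, a function of $w-x$ is taken to be zero if $w$ and $x$ have different dimensions. The kernel classifier based on $D_m=\{(W_i,Y_i):i\le m\}$, with bandwidths $h_0$ and $h_1$, is

$$\phi_m(x)=I\left\{\sum_{i=1}^m(2Y_i-1)K\Big(\frac{W_i-x}{h_j}\Big)>0\right\},\qquad x\in\mathbb R^{d+jp},\quad j=0,1.\tag{3}$$

This is the rule of Demirdjian and Mojirsheibani (2019), in the form of their Eqs. (10) and (11). If $h_j=0$, the kernel weight is read as $I\{W_i=x\}$. Any other measurable convention would do.

### 2.2 Data splitting

The $n$ iid observations are split, independently of their values, into $D_m$ and a testing sequence $\{(W_i,Y_i):m<i\le n\}$ of length $\ell$. Fix $A_0,A_1>0$, and let $\Phi_m$ consist of the rules (3) with $h_0\in[0,A_0]$ and $h_1\in[0,A_1]$. Let $\hat\phi_n$ be any measurably chosen minimizer over $\Phi_m$ of

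$$\widehat L(\phi)=\frac1\ell\sum_{i=m+1}^nI\{\phi(W_i)\ne Y_i\}.\tag{4}$$

The shatter coefficient $S(\Phi_m,k)$ is the largest number of vectors $(I\{\phi(w_i)\ne y_i\})_{i\le k}$, $\phi\in\Phi_m$, that can be produced on $k$ points $(w_i,y_i)$. The rule (3) is jointly Borel in the data, the bandwidths and $x$. Hence this coefficient and the suprema below are measurable on the completed probability space.

The kernels are assumed to be *regular*. This means that, for some $b,r>0$ and $j=0,1$,

$$K_j(u)\ge b\ \text{ for }|u|<r,\qquad\text{and}\qquad\int\sup_{|v-u|<r}K_j(v)\,du<\infty.$$

Both conditions persist when $b$ and $r$ are decreased, so there is no loss in using the same constants for the two kernels. Partition each of $\mathbb R^d$ and $\mathbb R^{d+p}$ into congruent half-open cubes $Q$ of diameter less than $r$. Summing over the cubes of both partitions, put

$$\rho=\frac1b\sum_Q\sup_QK.\tag{5}$$

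This is finite because $\operatorname{vol}(Q)\sup_QK\le\int_Q\sup_{|v-u|<r}K(v)\,du$. In particular, $K$ is bounded.

**Theorem 1** *Let $K_0$ and $K_1$ be regular. For every distribution of $(\mathbf Z,\delta,Y)$ and every $\epsilon>0$, there is an $m_0$ such that, for all $m\ge m_0$ and $\ell\ge1$,*

$$P\{L(\hat\phi_n)-L(\phi_B)>\epsilon\}\le\big(1+E[S(\Phi_m,2\ell)]\big)e^{-\ell\epsilon^2/8}+e^{-m\epsilon^2/(128\rho^2)}.\tag{6}$$

Theorem 1 implies (1), with the constant $c_1=1/(128\rho^2)$ depending only on the kernels. Indeed, for $\ell\ge2$ we have $1+S(\Phi_m,2\ell)\le2S(\Phi_m,\ell^2)$. For $\ell=1$, the right side of (1) exceeds one if $\epsilon<1$, and the left side is zero otherwise.

Since $\phi_B$ is optimal, the Borel–Cantelli lemma turns (6) into strong consistency.

**Corollary 1** *If the kernels are regular, $\min(m,\ell)/\log n\to\infty$, and $\ell^{-1}\log E[S(\Phi_m,2\ell)]\to0$, then $L(\hat\phi_n)\to L(\phi_B)$ almost surely.*

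The constant $\rho$ can be very large in high dimensions. Comparing $\hat\phi_n$ with finitely many fixed bandwidths, instead of one, removes it from the bound. This refinement is not needed for (1).

**Theorem 2** *Theorem 1 remains true, with a possibly larger $m_0$, when the last term of (6) is replaced by $2e^{-m\epsilon^2/512}$. Thus (1) holds with $c_1=1/512$ for all regular kernels and all dimensions.*

*Remark 1* The proof of Theorem 1 is simpler than the earlier argument in three places.

(i) With a shrinking bandwidth, the random part of the $L_1$ error requires a second-moment bound, a truncation to a large ball, and a second covering argument to control the reciprocals of small-ball probabilities. These estimates must then be balanced against $mh^d$ or $mh^{d+p}$. With a fixed bandwidth, all of this is replaced by the limit (9).

(ii) Working on $\mathcal W$ reduces the plug-in inequality to the single line (7). No missingness probabilities appear, and the two patterns are handled at once.

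(iii) The inequality of Devroye (1982) uses an auxiliary sample of order $\ell^2$ and a tail bound for sampling without replacement. Its sharp exponent was needed because the selection error was bounded by twice a uniform deviation. We use the uniform deviation only once, and plain symmetrization then gives the same exponent $\ell\epsilon^2/8$.

*Remark 2* The following ideas come from earlier work. The deterministic normalization of the kernel sum, the covering inequality, and the use of bounded differences are those of Devroye and Krzyżak (1989) and Devroye et al. (1996, Chap. 10). Inequality (10) merges the two parts of their covering lemma. Combining such a bound with approximation by continuous functions goes back to Stone (1977), and Aldaz (2017) gives the operator form of Lemma 1 for averages over balls. Lemma 2 is a version of the inequality of Vapnik and Chervonenkis (1971), proved by the standard Jensen symmetrization; see van der Vaart and Wellner (1996, Sect. 2.3) and, for a recent use, Portier (2026). For the view of the observed part of $\mathbf Z$ as the covariate, see Mojirsheibani (2012) and Reyero Lobo et al. (2024). Audibert and Tsybakov (2007) use a fixed bandwidth to obtain exponential rates under smoothness and margin conditions.

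## Appendix: Proofs

We begin with some notation and three lemmas. Let $\mu$ be the distribution of $W$, and let $\|\cdot\|$ be the norm of $L_1(\mu)$. The variable $x$ ranges over the support of $\mu$, which has measure one. For $h>0$, put

$$p_h(x)=\int K\Big(\frac{w-x}h\Big)\mu(dw),\qquad k_h(x,w)=\frac{K((w-x)/h)}{p_h(x)}.$$

Regularity gives $0<p_h(x)<\infty$, and so $\int k_h(x,w)\,\mu(dw)=1$. Define

$$M_hf(x)=\int k_h(x,w)f(w)\,\mu(dw),\qquad a_h(w)=\int k_h(x,w)\,\mu(dx).$$

**Lemma 1** *We have $a_h(w)\le\rho$ for all $h>0$ and $w\in\mathcal W$. Moreover, $\|M_hf-f\|\to0$ as $h\to0$, for every $f\in L_1(\mu)$.*

**Lemma 2** *Let $\Delta=\sup_{\phi\in\Phi_m}\{L(\phi)-\widehat L(\phi)\}$. For every $t>0$,*

$$P\{\Delta>t\,|\,D_m\}\le S(\Phi_m,2\ell)\,e^{-\ell t^2/2}.$$

These two lemmas are proved at the end of the Appendix. The third is the bounded differences inequality.

**Lemma 3** (McDiarmid 1989) *Let $F$ be a measurable function of $k$ independent random elements. If changing any one argument changes $F$ by at most $c/k$, then $P\{F-EF>t\}\le e^{-2kt^2/c^2}$ for all $t>0$.*

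### Proof of Theorem 1

For $0<h\le\min(A_0,A_1)$, let $\tilde\phi\in\Phi_m$ be the rule with $h_0=h_1=h$. Put

$$T(x)=E(2Y-1\,|\,W=x),\qquad T_{m,h}(x)=\frac1m\sum_{i=1}^m(2Y_i-1)k_h(x,W_i),\qquad F_h=\|T_{m,h}-T\|.$$

Since $\tilde\phi=I\{T_{m,h}>0\}$, we have $T_{m,h}\cdot(\phi_B-\tilde\phi)\le0$. Also, $I\{\phi(W)\ne Y\}=Y-(2Y-1)\phi(W)$ for every classifier $\phi$. Therefore

$$L(\tilde\phi)-L(\phi_B)=\int T\cdot(\phi_B-\tilde\phi)\,d\mu\le\int(T-T_{m,h})(\phi_B-\tilde\phi)\,d\mu\le F_h.\tag{7}$$

Together with $\widehat L(\hat\phi_n)\le\widehat L(\tilde\phi)$, this gives

$$L(\hat\phi_n)-L(\phi_B)\le\Delta+\big[\widehat L(\tilde\phi)-L(\tilde\phi)\big]+F_h.$$

Conditionally on $D_m$, apply Lemma 2 to the first term with $t=\epsilon/2$, and Lemma 3 to the second with $k=\ell$, $c=1$ and $t=\epsilon/4$. Taking expectations,

$$P\{L(\hat\phi_n)-L(\phi_B)>\epsilon\}\le\big(1+E[S(\Phi_m,2\ell)]\big)e^{-\ell\epsilon^2/8}+P\{F_h>\epsilon/4\}.\tag{8}$$

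Now hold $h$ fixed and let $m\to\infty$. For each $x$, $T_{m,h}(x)$ is an average of iid variables with mean $M_hT(x)$ and absolute mean one. By the law of large numbers in $L_1$,

$$E|T_{m,h}(x)-T(x)|\to|M_hT(x)-T(x)|.$$

The left side is at most 2, so Fubini's theorem and dominated convergence give

$$\lim_{m\to\infty}EF_h=\|M_hT-T\|.\tag{9}$$

By Lemma 1, we can choose $h$ so that this limit is less than $\epsilon/8$. Then $EF_h\le\epsilon/8$ for all $m$ from some $m_0$ on.

Replacing a training pair $(W_i,Y_i)$ by $(W_i',Y_i')$ changes $F_h$ by at most $[a_h(W_i)+a_h(W_i')]/m\le2\rho/m$. Hence, by Lemma 3, for $m\ge m_0$,

$$P\{F_h>\epsilon/4\}\le P\{F_h-EF_h>\epsilon/8\}\le e^{-m\epsilon^2/(128\rho^2)}.$$

Substituting this into (8) proves (6). □

### Proof of Theorem 2

The idea is that $a_h$, although possibly large for a single $h$, is close to one after averaging over bandwidths. Put $\theta=\epsilon/(16\rho)$, and choose $q\in(0,1)$ with $\rho q\le\epsilon/32$ and $2q^\theta\le e^{-\epsilon^2/512}$.

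For every $f\in L_2(\mu)$, Fubini's theorem and Lemma 1 give $\int fa_h\,d\mu=\int M_hf\,d\mu\to\int f\,d\mu$ as $h\to0$. Thus $a_h\to1$ weakly in $L_2(\mu)$. By Mazur's lemma, the weak limit of a sequence is a norm limit of finite convex combinations of its terms. So there are a finite set $H\subset(0,\min(A_0,A_1)]$ and weights $\alpha_h\ge0$ with sum one such that

$$\|M_hT-T\|<\frac\epsilon{32}\ \text{ for }h\in H,\qquad\int(\bar a-1)^2d\mu\le q,\quad\text{where }\bar a=\sum_{h\in H}\alpha_ha_h.$$

In particular, $\mu\{\bar a>2\}\le q$.

Let $F=\sum_{h\in H}\alpha_hF_h$, and let $N$ be the number of $i\le m$ with $\bar a(W_i)>2$. Define $F'$ in the same way as $F$, but with these $N$ summands set to zero in every $T_{m,h}$. Then $|F-F'|\le\rho N/m$. By (9), $EF'\le EF+\rho q\le\epsilon/16$ for large $m$. Changing one training pair changes $F'$ by at most $4/m$. Lemma 3 and a union bound over the subsets of $\{1,\dots,m\}$ now give

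$$\begin{aligned}P\{F>\epsilon/4\}&\le P\{F'-EF'>\epsilon/8\}+P\{N>\theta m\}\\&\le e^{-m\epsilon^2/512}+2^mq^{\theta m}\le2e^{-m\epsilon^2/512}.\end{aligned}$$

The derivation of (8) was conditional on $D_m$, so it allows $h$ to depend on $D_m$. Take the smallest $h\in H$ that minimizes $F_h$. Then $F_h\le F$, and the theorem follows. □

### Proof of Lemma 1

Fix $w$ and $h$. As $Q$ runs over the cubes of the same dimension as $w$, the sets $C=w-hQ$ partition the Euclidean space containing $w$. Each $C$ has diameter less than $rh$, so $p_h\ge b\mu(C)$ on $C$. Hence $\int_Cp_h^{-1}d\mu\le1/b$, which also holds trivially if $\mu(C)=0$. Summing over the cubes, we obtain, for every Borel function $G\ge0$ on $\mathcal W$,

$$\int\frac{G((w-x)/h)}{p_h(x)}\,\mu(dx)\le\frac1b\sum_Q\sup_QG.\tag{10}$$

The choice $G=K$ gives $a_h\le\rho$.

It follows that $\|M_hf\|\le\int|f|a_h\,d\mu\le\rho\|f\|$ for all $h$. It therefore suffices to prove $\|M_hf-f\|\to0$ on a dense subset of $L_1(\mu)$. We take the functions that are bounded and Lipschitz on each of the two spaces. For such an $f$, there is a $c$ with $|f(w)-f(x)|\le c\min(1,|w-x|)$ whenever $w$ and $x$ have the same dimension. Applying (10) to $G(u)=K(u)\min(1,h|u|)$ gives

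$$\|M_hf-f\|\le\iint k_h(x,w)|f(w)-f(x)|\,\mu(dx)\,\mu(dw)\le\frac cb\sum_Q\sup_{u\in Q}\big[K(u)\min(1,h|u|)\big].$$

Each term of the series tends to zero as $h\to0$ and is at most $\sup_QK$. By (5) and dominated convergence, the sum tends to zero. □

### Proof of Lemma 2

All expectations are conditional on $D_m$. Let $e_1(\phi),\dots,e_\ell(\phi)$ be the error indicators of $\phi$ on the testing sequence, and let $e_i'(\phi)$ be those on an independent copy of that sequence. Let $\sigma_1,\dots,\sigma_\ell$ be independent uniform signs, independent of both sequences. Then

$$Ee^{t\ell\Delta}\le E\sup_{\phi\in\Phi_m}\exp\Big\{t\sum_{i=1}^\ell[e_i'(\phi)-e_i(\phi)]\Big\}=E\sup_{\phi\in\Phi_m}\exp\Big\{t\sum_{i=1}^\ell\sigma_i[e_i'(\phi)-e_i(\phi)]\Big\}.$$

The inequality is Jensen's, since $Ee_i'(\phi)=L(\phi)$. The equality holds because exchanging an observation with its copy preserves the joint distribution.

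Given the two sequences, the vector $(e_i'(\phi)-e_i(\phi))_{i\le\ell}$ takes at most $S(\Phi_m,2\ell)$ values in $\{-1,0,1\}^\ell$. Bound the last supremum by the sum over these values, and average over the signs. This gives

$$Ee^{t\ell\Delta}\le S(\Phi_m,2\ell)(\cosh t)^\ell\le S(\Phi_m,2\ell)\,e^{\ell t^2/2}.$$

Markov's inequality, $P\{\Delta>t\,|\,D_m\}\le e^{-\ell t^2}Ee^{t\ell\Delta}$, completes the proof. □
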